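# Frequent Items in Hindsight: The Exact Competitive Ratio of Misra–Gries Against Name-Oblivious Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

When frequency counts are aggregated over a tree, the best way to prune them depends on the data. We ask how much a protocol could gain by knowing the data in advance. We consider deterministic protocols that treat item names as opaque tokens, and we measure the error that the root can certify.

On every tree and every input, the mergeable Misra–Gries synopsis with $k$ counts has error at most $\rho(k,h)\le 1+\log_2\frac{k+1}{k+1-h}$ times that of any such protocol that sends $h\le k$ names per link. The competing protocol may be designed for the input, may use many rounds, and may send unlimited numerical data. We give $\rho(k,h)$ exactly and show that no one-way protocol of this kind has a better ratio over all trees. In particular, $2h-1$ counts always come within a factor of two.

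We then fix the error at $\epsilon N$, where $N$ is the total weight. We ask for a one-way protocol whose maximum link load is within a factor $C$ of that of the best precision gradient of tolerance $\epsilon/\sigma$, chosen in hindsight. For fixed $C>1$ and trees of depth at most $L$, the smallest possible slack is $\sigma=(1+o(1))\min\{L,\log_C(1/\epsilon)\}$ as $\epsilon\to0$.

## 1 Introduction

A standard way to find frequent items in distributed streams is to pass synopses up a hierarchy and discard small counts along the way. Manjhi, Shkapenyuk, Dhamdhere and Olston [11] introduced the *precision gradient*, which prescribes how much is discarded at each level. They found the gradient that minimizes the worst-case link load. They also observed that other gradients do better on real data, and proposed a heuristic that tunes the gradient using a sample obtained in advance.

The worst case is now well understood. Agarwal et al. [1] showed that the Misra–Gries synopsis [13] can be merged, so that $k$ counts per link give error at most $N/(k+1)$ on any tree. This leaves open the question behind the heuristic: **how much can be gained by tuning a protocol to its input?** A worst-case bound cannot answer it, since on a given input a tuned protocol might do far better than both the bound and the synopsis. We answer the question for the strongest form of tuning, in which the designer sees the entire input beforehand.

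### 1.1 Problem Variants

One can fix the load and minimize the error, or fix the error and minimize the load. The tuned competitor can be restricted to pruning, as a gradient is, or it can be a general protocol. Table 1 shows where we treat each combination.

**Table 1: Problem variants.**

| | Competitor prunes | Competitor is any name-oblivious protocol |
|---|---|---|
| Load fixed | Lemma 1 | Theorems 1 and 2 |
| Error fixed | Corollary 2, Theorem 3 | Corollary 2 |

### 1.2 Unified Problem Statement

**Inputs.** The network is a finite tree with root $R$. Items come from an infinite universe $U$. An input $I$ gives each non-root node $v$ a finite, possibly empty, stream of items with positive weights. Let $f_v$ be the frequency vector of this stream. Let $c_v$ be the sum of these vectors over the subtree of $v$, and let $n_v=\|c_v\|_1$. The totals over the whole tree are $c$ and $N$. In a formula about $v$, the sum $\sum_w$ ranges over the children of $v$. We write $G^{[j]}$ for the $j$th largest value of a function $G$ on $U$, counted with multiplicity.

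**Protocols.** Nodes exchange messages over the tree links in synchronous rounds. A message is a list of item names together with arbitrary side data. Protocols are deterministic unless stated otherwise.

A protocol is *name-oblivious* if permuting the names in a node's stream and received messages permutes the names in its outgoing messages in the same way, and leaves the side data unchanged. Nodes may therefore copy names, test them for equality, and select them by count or by position. They may not hash names or encode them in the side data.

A protocol is *one-way* if each non-root node sends a single message, to its parent, after hearing from its children.

**Load and error.** The *load* of a protocol on $I$ is the largest number of distinct names that cross any one link, over all rounds and both directions. Its *error* on $I$ is
$$\sup |c'(u)-c(u)|,$$
taken over all items $u$ and all inputs $I'$ of the same total weight on which $R$ receives the same messages. Here $c'$ is the total frequency vector of $I'$.

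This is the uncertainty that remains at the root. A protocol whose estimates satisfy $c-\epsilon N\le\hat c\le c$ on every input, as required in [11], has error at most $\epsilon N$.

Let $\mathrm{OPT}_h(I)$ be the infimum of the error on $I$ over all name-oblivious protocols whose load on $I$ is at most $h$. The protocol is chosen after $I$.

**Pruning.** In a *pruning run*, each non-root node $v$ chooses a decrement $\delta_v\ge0$, computes
$$X_v=f_v+\sum_w x_w,\qquad x_v=(X_v-\delta_v)_+,\qquad D_v=\delta_v+\sum_w D_w,$$
and sends $D_v$ and the nonzero entries of $x_v$ to its parent. Names are listed in order of first appearance. By induction,
$$x_v\le c_v\le x_v+D_v. \tag{1}$$
The error is thus at most the total decrement $D=\sum_v\delta_v$.

Number the levels below the root $1,\dots,L$. A *precision gradient* of tolerance $\tau$ is a sequence $\tau\ge\epsilon_1\ge\dots\ge\epsilon_L\ge\epsilon_{L+1}=0$. It defines the run with $\delta_v=(\epsilon_i-\epsilon_{i+1})n_v$ at level $i$. This is the scheme of [11] with batch processing at the leaves. Let $\Gamma_\tau(I)$ be the least integer $k\ge1$ such that some gradient of tolerance $\tau$ has load at most $k$ on $I$.

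### 1.3 Overview of this Paper

**Minimizing error for a given load (Section 2).** Let $\psi:[1,\infty)\to\mathbb R$ agree with $\log_2$ at the powers of two and be linear between consecutive powers. For integers $1\le h\le k$, define
$$\rho(k,h)=1+\psi\Big(\frac{k+1}{k+1-h}\Big).$$
We prove that Misra–Gries with $k$ counts has error at most $\rho(k,h)\,\mathrm{OPT}_h(I)$ on every tree and input. We also prove that, over all trees, no one-way name-oblivious protocol of load $k$ achieves a smaller ratio, even if the protocol is chosen at random.

The ratio has two regimes. For $k\ge2h-1$ it equals $\frac{k+1}{k+1-h}$, which is at most $2$. As $h$ approaches $k$ it grows only logarithmically, to at most $1+\log_2(k+1)$.

The total decrement of Misra–Gries is normally used as an upper bound on its own error. Our result shows that, after division by $\rho(k,h)$, it is also a lower bound for every name-oblivious protocol of load $h$ on the same input.

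**Minimizing load for a given error (Section 3).** If the root may ask for retransmissions, a load within a constant factor of the best gradient is easy to achieve. A one-way protocol must prune before it learns how much load the input requires, and this has a price. We give a self-tuning protocol that needs no sample, and a matching lower bound for one-way name-oblivious protocols.

**Remainder of paper.** Section 4 reviews related work and Section 5 summarizes. Two longer proofs appear in the appendices.

## 2 Minimizing Error for a Given Load

### 2.1 Competing with Pruning Runs

Algorithm 1 is the Misra–Gries merge of [1], applied to all children at once. We mark its quantities with a superscript $(k)$.

> **Algorithm 1: Prune to $k$ counts** (executed at each non-root node $v$)
>
> 1. Set $X_v:=f_v+\sum_w x_w$ and $\delta_v:=X_v^{[k+1]}$.
> 2. Send $x_v:=(X_v-\delta_v)_+$ and $D_v:=\delta_v+\sum_wD_w$.

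For any pruning run, write $G_v=x_v+D_v$ for the upper bound in (1). Define $P_kG=\max\{G,G^{[k+1]}\}$, where the maximum is pointwise. The operator $P_k$ is monotone.

**Lemma 1** *Every pruning run of load at most $k$ satisfies $G_v\ge G_v^{(k)}$ and $D_v\ge D^{(k)}_v$ at every non-root node.*

**Proof:** The definitions give $G_v=\max\{f_v+\sum_wG_w,\ D_v\}$. The vector $x_v$ has at most $k$ nonzero entries exactly when $\delta_v\ge X_v^{[k+1]}$, that is, when $D_v\ge(f_v+\sum_wG_w)^{[k+1]}$. Hence
$$G_v\ge P_k\Big(f_v+\sum_wG_w\Big),$$
with equality for Algorithm 1. The first claim follows by induction and monotonicity. Evaluating it at an item absent from the input gives the second. ∎

No gradient therefore has a smaller total decrement than Algorithm 1 at the same load, even if it is tuned separately at each node. General protocols can do better, as we show next.

### 2.2 Motivating Example

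Allow one name per link. A leaf holds two items of weight $1$ and an item $a$ of tiny weight $\eta$. Its parent holds $a$ with weight $1$ and a new item $b$ with weight $2$, and reports to $R$. Algorithm 1 decrements by $1$ at both nodes, for a total of $2$.

A tuned protocol has the leaf report its *rarest* item: "$a$ has count $\eta$, and every other item has count at most $1$." The parent can then report that $b$ has count between $2$ and $3$, and that every other item has count at most $1+\eta$. The error is at most $1+\eta$.

It can thus pay to spend a name on an item that is rare now and will be common later. We will see that with $k$ names this advantage can be collected about $\log_2k$ times, and no more.

### 2.3 What a Protocol Can Certify

A *selection* $S$ assigns a finite set $S_v\subset U$ to each non-root node. Given an input, define from the leaves upward
$$H_v=f_v+\sum_wV_w,\qquad E_v=\max_{u\notin S_v}H_v(u),\qquad V_v(u)=\begin{cases}H_v(u)&u\in S_v,\\ E_v&u\notin S_v.\end{cases}$$
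Here $V_v$ is the upper bound on $c_v$ obtained by reporting the items of $S_v$ individually and one common bound $E_v$ for all others.

By induction $V_v\ge H_v\ge c_v$. Evaluating $H_v$ at an item that is absent from the input and never selected shows that $E_v\ge\sum_wE_w$. Let $E(S)$ be the sum of $E_v$ over the children of $R$.

**Lemma 2** *Fix an input $I$.*

*(a) Run a name-oblivious protocol on $I$, and let $S_v$ be the set of names that cross the link above $v$. Then the error on $I$ is at least $E(S)$.*

*(b) Let $S$ be a selection in which each item of $S_v$ occurs in the stream of $v$ or belongs to $S_w$ for a child $w$. Then some one-way name-oblivious protocol has load at most $\max_v|S_v|$ and has error at most $E(S)$ on $I$.*

The proof is in Appendix A. Part (a) reduces an arbitrary interactive protocol to the sets of names that it uses.

### 2.4 Competing with All Name-Oblivious Protocols

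Fix $1\le h\le k$. Let $r=k+1-h$ and $\varphi(j)=\psi(1+j/r)$. The function $\varphi$ is concave and increasing, and $\varphi(0)=0$. Since $\psi(2t)=1+\psi(t)$,
$$\varphi(2q+r)=1+\varphi(q)\quad\text{for all } q\ge0,\qquad\text{and so}\qquad \varphi(k+1+h)=\rho(k,h). \tag{2}$$

For a finitely supported $z:U\to\mathbb R_{\ge0}$, define the potential
$$\Phi(z)=\int_0^\infty\varphi\big(|\{u:z(u)>t\}|\big)\,dt=\sum_{j\ge1}\big(\varphi(j)-\varphi(j-1)\big)z^{[j]}.$$
The coefficients in the sum are nonnegative and nonincreasing. Hence $\Phi(z)$ is the maximum of $\sum_j(\varphi(j)-\varphi(j-1))z(u_j)$ over all sequences of distinct items $u_1,u_2,\dots$. It follows that $\Phi$ is monotone and subadditive. Also, $\Phi(\beta\mathbf 1_A)=\beta\varphi(|A|)$ for $\beta\ge 0$.

**Lemma 3** *Let $z\ge0$ be supported on the union of disjoint finite sets $K$ and $Q$ with $|K|\ge|Q|+r$. Then $\Phi(z+\delta\mathbf 1_K)\ge\Phi(z)+\delta$ for all $\delta\ge0$.*

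**Proof:** Let $q=|Q|$. For real $t$, let $\mu(t)$ and $\nu(t)$ count the items with $z(u)>t$ in $K$ and in $Q$ respectively. Put $g(t)=\varphi(\mu(t)+q)-\varphi(q)$, which vanishes for large $t$. Since $\nu(t)\le q$ and $\mu(t-\delta)\ge\mu(t)$, concavity gives
$$
\begin{aligned}
\Phi(z+\delta\mathbf 1_K)-\Phi(z)&=\int_0^\infty\big[\varphi(\mu(t-\delta)+\nu(t))-\varphi(\mu(t)+\nu(t))\big]dt\\
&\ge\int_0^\infty\big[g(t-\delta)-g(t)\big]dt=\int_{-\delta}^0g(t)\,dt .
\end{aligned}
$$
For $t<0$ we have $\mu(t)=|K|\ge q+r$, so $g(t)\ge1$ by (2). ∎

Now run Algorithm 1, and fix a selection with $|S_v|\le h$ for all $v$. Define
$$y_v=V_v-E_v,\qquad \beta_v=E_v-\sum_wE_w\ge0,\qquad z_v=(x_v-y_v)_+ .$$
The quantities $y_v$ and $\beta_v$ are the competitor's analogues of $x_v$ and $\delta_v$. Unlike $x_v$, the vector $y_v$ can have negative entries, as it does at item $a$ in Section 2.2.

**Lemma 4** *At every non-root node, $\ \delta_v+\Phi(z_v)\le\sum_w\Phi(z_w)+\rho(k,h)\,\beta_v$.*

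**Proof:** We drop the subscript $v$. Let $Y=f+\sum_wy_w=H-\sum_wE_w$. On $S$ we have $y=Y-\beta$. Outside $S$ we have $y=0$ and $Y\le\beta$.

Let $Z=\sum_wz_w$. Then $Z\ge0$ and $X-Y=\sum_w(x_w-y_w)\le Z$.

Let $B$ consist of $k+1$ items with the largest values of $X$. Then $x=X-\delta\ge 0$ on $B$, and $x=0$ outside $B$. Put
$$K=(B\setminus S)\cup\{u\in B\cap S:z(u)>0\},\qquad Q=S\setminus B .$$
The vector $z$ vanishes outside $K\cup Q$. The remaining items fall into three cases:

- On $B\setminus S$, we have $z+\delta=X\le Z+Y\le Z+\beta$.
- On $K\cap S$, we have $z+\delta=X-Y+\beta\le Z+\beta$.
- On $Q$, we have $z=(\beta-Y)_+\le Z+\beta$, because $-Y\le X-Y\le Z$.

Thus $z+\delta\mathbf 1_K\le Z+\beta\mathbf 1_{B\cup S}$ everywhere. Moreover,
$$|K|-|Q|\ge|B\setminus S|-|S\setminus B|=|B|-|S|\ge r .$$
Lemma 3, monotonicity and subadditivity now give
$$\delta+\Phi(z)\le\Phi(z+\delta\mathbf 1_K)\le\sum_w\Phi(z_w)+\beta\,\varphi(|B\cup S|).$$
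Finally, $|B\cup S|\le k+1+h$, so (2) completes the proof. ∎

**Theorem 1** *For all $1\le h\le k$, every tree and every input $I$, the error of Algorithm 1 is at most*
$$D^{(k)}\le\rho(k,h)\cdot\mathrm{OPT}_h(I).$$

**Proof:** Take any name-oblivious protocol of load at most $h$ on $I$, and let $S$ be its selection. Sum Lemma 4 over all non-root nodes. The potentials cancel, except for nonnegative terms on the left at the children of $R$. The $\beta_v$ sum to $E(S)$. Hence $D^{(k)}\le\rho(k,h)E(S)$, and Lemma 2(a) applies. ∎

The ratio cannot be improved, either by a better analysis or by another one-way name-oblivious protocol.

**Theorem 2** *Let $1\le h\le k$ and $0<\rho'<\rho(k,h)$. There is a tree with the following property. For every probability distribution over one-way name-oblivious protocols whose load is always at most $k$, some input $I$ has expected error greater than $\rho'\cdot\mathrm{OPT}_h(I)$. The input is held entirely at the leaves, and the competing protocol can be taken to be one-way.*

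The proof, in Appendix B, iterates the example of Section 2.2.

### 2.5 Single Streams and Recently Frequent Items

State that is carried through time can be viewed as a message on a link. Theorem 1 therefore also applies to memory.

**Corollary 1** *Let $1\le h\le k$.*

*(a) On every single stream, Misra–Gries with $k$ counters has error at most $\rho(k,h)$ times that of any name-oblivious streaming algorithm that stores at most $h$ names between updates.*

*(b) Consider the time-sensitive setting of [11]: weights decay by a factor $\alpha\in(0,1]$ per epoch, only the root keeps state between epochs, and answers are derived from that state. Let the other nodes run Algorithm 1. In each epoch let the root multiply its stored $x$ and $D$ by $\alpha$, add the incoming synopses, and prune to $k$ counts. After every epoch, the error in the decayed counts is at most $\rho(k,h)$ times that of any name-oblivious protocol in this setting that stores at most $h$ names and sends at most $h$ names per link per epoch.*

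**Proof:** For (a), use a path with one node per update.

For (b), fix an epoch $t$. Take one copy of the hierarchy for each epoch $e\le t$, with root $R_e$. Make $R_e$ a child of $R_{e+1}$, and make $R_t$ the only child of a new root. Scale the weights of epoch $e$ by $\alpha^{t-e}$. Algorithm 1 commutes with scaling, so on this tree it computes exactly the synopsis described. The competitor becomes a protocol of load at most $h$ on the same tree. Apply Theorem 1. ∎

Theorem 2 concerns the worst tree. We do not claim that $\rho(k,h)$ is tight for a single stream of unit updates.

## 3 Minimizing Load for a Given Error

We return to the objective of [11]: guarantee error at most $\epsilon N$, for a given $\epsilon\in(0,1)$, with the smallest maximum link load.

### 3.1 Setting the Load with Feedback

Suppose that the root runs Algorithm 1 with $k=1,2,4,\dots$ and stops as soon as $D^{(k)}\le\epsilon N$.

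**Corollary 2** *Over all rounds, this procedure sends fewer than $4\Gamma_\epsilon(I)$ item counts on each link. It also sends fewer than $8h$, for every $h\ge1$ with $\mathrm{OPT}_h(I)\le\epsilon N/2$.*

**Proof:** By Lemma 1, the procedure stops no later than the first $k\ge\Gamma_\epsilon(I)$. By Theorem 1, it stops no later than the first $k\ge2h-1$. The values of $k$ tried sum to less than twice the last one. ∎

### 3.2 Setting the Load Without Feedback

For $C\ge1$, let $\sigma^*(C,\epsilon,L)$ be the infimum of all $\sigma\ge1$ with the following property. On every tree of depth at most $L$, some one-way name-oblivious protocol satisfies, for every input $I$,
$$\text{error}\le\epsilon N\qquad\text{and}\qquad\text{load}\le C\cdot\Gamma_{\epsilon/\sigma}(I). \tag{3}$$

Both of our bounds on $\sigma^*$ are governed by the sequence
$$p_0=0,\qquad p_{j+1}=\lfloor Cp_j\rfloor+1 .$$
For $j\ge1$, put $k_j=p_{j+1}-1=\lfloor Cp_j\rfloor$.

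In Algorithm 2, a node of *class* $j$ prunes to $k_j$ counts. Each class has its own error budget, and a node moves to the next class when the current budget would be exceeded.

> **Algorithm 2: Self-tuning pruning with budget $\tau$** (executed at each non-root node $v$)
>
> 1. Set $X:=f_v+\sum_wx_w$ and $n_v:=\|f_v\|_1+\sum_w n_w$. Set $j:=\max_wj_w$, or $j:=1$ at a leaf.
> 2. Set $\delta:=X^{[k_j+1]}$ and $a:=\delta+\sum_{w:\,j_w=j}a_w$.
> 3. If $a>\tau n_v$, set $j:=j+1$ and return to Step 2.
> 4. Send $x_v:=(X-\delta)_+$, $\ D_v:=\delta+\sum_wD_w$, $\ n_v$, $\ j_v:=j$ and $a_v:=a$.

The loop ends, because $a=0$ for all sufficiently large $j$.

**Lemma 5** *Suppose that some pruning run on $I$ has load at most $\lambda$, for an integer $\lambda\ge1$, and has $D_v\le\tau n_v$ at every non-root node. Then Algorithm 2 has load at most $C\lambda$. In particular, its load is at most $C\,\Gamma_\tau(I)$.*

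**Proof:** Let $j\ge 1$ be least with $k_j\ge\lambda$. Then $p_j\le\lambda$, so $k_j\le C\lambda$. By Lemma 1, $D_v^{(k_j)}\le\tau n_v$ for all $v$.

In the run of Algorithm 2, put $F_v=x_v+a_v$ if $j_v=j$, and $F_v=x_v$ otherwise. We show by induction that $j_v\le j$ and $F_v\le G_v^{(k_j)}$.

If $v$ stops at a class below $j$, then $F_v=x_v\le c_v\le G_v^{(k_j)}$ by (1). Otherwise $v$ tries class $j$, since its children have class at most $j$. In that trial $f_v+\sum_wF_w=X+(a-\delta)$, and therefore
$$(X-\delta)_++a=P_{k_j}\Big(f_v+\sum_wF_w\Big)\le P_{k_j}\Big(f_v+\sum_wG_w^{(k_j)}\Big)=G_v^{(k_j)} .$$
At an absent item this reads $a\le D_v^{(k_j)}\le\tau n_v$. The trial thus succeeds, and the displayed inequality is the claim about $F_v$.

For the last statement, note that every gradient of tolerance $\tau$ has $D_v\le\tau n_v$. ∎

**Lemma 6** *On a tree of depth at most $L$, Algorithm 2 has $D\le L\tau N$. It also has $D\le(J\tau+1/p_{J+2})N$ for every integer $J\ge1$.*

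**Proof:** Classes do not decrease toward the root. Hence $a_v$ is the total decrement of the nodes of class $j_v$ in the subtree of $v$. Since $\delta_v\le a_v\le\tau n_v$, each level contributes at most $\tau N$ to $D$. This proves the first bound.

The highest nodes of any one class have disjoint subtrees, so each class also contributes at most $\tau N$. Classes $1,\dots,J$ thus contribute at most $J\tau N$. A node of class $j>J$ discards weight at least $(k_j+1)\delta_v\ge p_{J+2}\,\delta_v$. At most $N$ weight is discarded in total, so these nodes contribute at most $N/p_{J+2}$. ∎

### 3.3 Optimality of the Self-Tuning Protocol

**Lemma 7** *For every integer $1\le J\le L$, we have $\sigma^*(C,\epsilon,L)\ge J(1-\epsilon p_{J+1})$. The bound already holds on the complete tree of depth $L$ and fanout $\lceil C\rceil+1$, with all input at the leaves.*

**Proof:** We may assume $\epsilon p_{J+1}<1$. Take a protocol satisfying (3), and put $\tau=\epsilon/\sigma$. Then $J\tau\le\epsilon p_{J+1}<1$.

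*The inputs.* Let $v_1$ be a leaf and let $v_{j+1}$ be the parent of $v_j$. Choose nested item sets $A_1\subset\dots\subset A_{J+1}$ with $|A_j|=p_j$. For $j=1,\dots,J$ we build an input $I_j$, empty outside the subtree of $v_j$, with these total counts:

- $1$ for the single item of $A_1$;
- $j\tau$ for each item of $A_j\setminus A_1$;
- $\tau$ for each item of $A_{j+1}\setminus A_j$.

Place $I_1$ at $v_1$. To obtain $I_j$ from $I_{j-1}$, split the $k_j$ items of $A_{j+1}\setminus A_1$ into $\lceil C\rceil$ groups of size at most $p_j$. Assign each group to its own child of $v_j$ other than $v_{j-1}$, and place the group's missing weight at one leaf in that child's subtree.

*The load.* On $I_j$, consider the gradient that equals $0$ below the level of $v_j$ and equals $\tau$ from that level upward. Each link below $v_j$ carries at most $p_j$ names. Node $v_j$ subtracts $\tau n_{v_j}\ge\tau$, so only items of $A_j$ survive. Hence $\Gamma_\tau(I_j)\le p_j$, and by (3) the protocol sends at most $k_j$ names from $v_j$ on $I_j$.

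The protocol is one-way, and $I_J$ agrees with $I_j$ on the subtree of $v_j$. Its selection on $I_J$ therefore has $|S_{v_j}|\le k_j$ for every $j\le J$.

*The error.* A one-way name-oblivious node cannot name an item that is absent from its subtree. Otherwise, exchanging that item with an absent, unnamed item would change the message without changing the input.

We claim that $E_{v_j}\ge j\tau$ on $I_J$. Items of $A_j$ have $H_{v_j}\ge c_{v_j}\ge j\tau$. For $j=1$, items of $A_{j+1}\setminus A_j$ have $H_{v_j}=\tau$. For $j>1$ they are not named by $v_{j-1}$, so by induction they have $H_{v_j}\ge E_{v_{j-1}}+\tau\ge j\tau$. One of the $k_j+1$ items of $A_{j+1}$ lies outside $S_{v_j}$, which proves the claim.

By Lemma 2(a), the error on $I_J$ is at least $J\tau$. Its total weight is at most $1+p_{J+1}J\tau$. Hence $J\tau\le\epsilon(1+p_{J+1}J\tau)$. Dividing by $\tau$ gives $\sigma\ge J(1-\epsilon p_{J+1})$. ∎

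**Theorem 3** *Let $C\ge1$, $\epsilon\in(0,1)$, $L\ge 1$ and $m=\max\{j:p_j\le1/\epsilon\}$. Then*
$$\tfrac18\min\{L,m\}\le\sigma^*(C,\epsilon,L)\le\min\{L,4m\}.$$
*In particular, $\sigma^*(1,\epsilon,L)=\Theta(\min\{L,1/\epsilon\})$. For fixed $C>1$, as $\epsilon\to0$ and uniformly in $L$,*
$$\sigma^*(C,\epsilon,L)=(1+o(1))\min\{L,\ \log_C(1/\epsilon)\}.$$

**Proof:** Lemmas 5 and 6, with $\tau=\epsilon/\sigma$, give $\sigma^*\le L$ and
$$\sigma^*\le\frac{J}{1-1/(\epsilon p_{J+2})}\qquad\text{whenever }\epsilon p_{J+2}>1. \tag{4}$$
The increments $p_{j+1}-p_j=\lfloor(C-1)p_j\rfloor+1$ are nondecreasing, so $p_{2j}\ge2p_j$. Taking $J=2m$ gives $\epsilon p_{J+2}>2$, and (4) yields $\sigma^*\le4m$.

For $m\ge6$, take $J=\min\{L,\lfloor m/2\rfloor-1\}$ in Lemma 7. Then $\epsilon p_{J+1}\le\frac12$, so $\sigma^*\ge J/2\ge\frac18\min\{L,m\}$. For $m<6$, use $\sigma^*\ge1$. When $C=1$ we have $p_j=j$, so $m=\lfloor1/\epsilon\rfloor$.

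Now fix $C>1$. From $Cp_j\le p_{j+1}\le Cp_j+1$ we get $m=\log_C(1/\epsilon)+O(1)$. Let $t=\lceil\sqrt m\rceil$. Use $J=\min\{L,m-t-1\}$ in Lemma 7 and $J=m+t$ in (4). For small $\epsilon$ this gives
$$(1-C^{-t})\min\{L,m-t-1\}\le\sigma^*\le\min\Big\{L,\frac{m+t}{1-C^{-t}}\Big\},$$
and the last claim follows. ∎

## 4 Related Work

Precision gradients are due to Manjhi et al. [11]. Manjhi, Nath and Gibbons [10] used them to bound worst-case total communication. Agarwal et al. [1] proved that Misra–Gries is mergeable and is isomorphic to SpaceSaving [12]. Algorithm 1, the view of $x_v+D_v$ as an upper bound, and the discarded-weight argument in Lemma 6 come from that work; see also Anderson et al. [2].

The closest data-dependent guarantee is the tail bound of Berinde et al. [3]. It bounds the error by $N^{\mathrm{res}(j)}/(k+1-j)$, where $N^{\mathrm{res}(j)}$ is the weight outside the $j$ most frequent items. This bound ignores how the data is placed, and it can exceed the optimum by an unbounded factor. For example, take a star whose $d$ leaves each hold $M$ unit-weight items, all distinct. The error of Algorithm 1 is at most $d$, while the tail bound grows linearly in $M$.

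The lower bounds for counter algorithms in [3, 4] also argue through indistinguishable inputs, but they construct particular hard inputs. Theorem 1 gives a lower bound on every input.

Giannakopoulos and Koutsoupias [7] and Boyar, Larsen and Maiti [5] study frequent items competitively with a different objective, the aggregate frequency of the buffered items. For a single buffer slot their ratios grow polynomially with the stream length. Huang et al. [8] prove instance optimality within a class of randomized sampling schemes for distributed frequency estimation. We know of no earlier comparison between the certified error of Misra–Gries and the best achievable on the same input.

Comparing against every correct algorithm on each input follows Fagin, Lotem and Naor [6]. Giving the online algorithm more space than its competitor follows Sleator and Tarjan [14], whose paging ratio $k/(k-h+1)$ closely resembles $\rho(k,h)$ for $k\ge2h-1$. A logarithm of this quantity appears in Young's bounds for *randomized* paging [15], whereas here it is attained deterministically. Our potential $\Phi$ is the Lovász extension [9] of a concave function of set size. The geometric classes of Algorithm 2 are a form of the standard doubling technique.

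## 5 Summary

We determined how much advance knowledge of the data is worth to name-oblivious frequency counting in a hierarchy. At a fixed load it is worth nothing to a pruning rule's total decrement. To a general protocol it is worth a factor of exactly $\rho(k,h)$ in certified error, in the worst case over trees and inputs. Doubling the synopsis brings this factor down to at most two.

At a fixed error, feedback suffices to match the load of the best precision gradient within a constant factor. Without feedback, matching it within a fixed factor $C>1$ requires slack asymptotic to $\min\{L,\log_C(1/\epsilon)\}$, which Algorithm 2 achieves.

These results do not cover protocols that hash names, share a dictionary of names, or are allowed to fail with small probability.

## A Proof of Lemma 2

**Part (a).** Record the messages on each link when the protocol runs on $I$. Call an input for the subtree of $v$ *consistent* if it has total weight $n_v$ and, when the subtree is fed the recorded messages from the parent of $v$, it returns the recorded messages to that parent.

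We show by induction that for every non-root node $v$ and every item $u$, some consistent input gives $u$ the count $V_v(u)$.

First we achieve the count $H_v(u)$. Keep the stream of $v$. Give each child $w$ a consistent input in which $u$ has count $V_w(u)$. By induction on the rounds, $v$ receives the recorded messages on all its links, and therefore sends the recorded messages. The combined input is consistent and gives $u$ the count $f_v(u)+\sum_wV_w(u)=H_v(u)$. This settles the case $u\in S_v$.

Now let $u\notin S_v$. Choose $u'\notin S_v$ with $H_v(u')=E_v$, and take the consistent input just constructed for $u'$. Exchange the names $u$ and $u'$ throughout the subtree. This exchange fixes every recorded message on the link above $v$, because neither name crosses that link. By name-obliviousness the new input is also consistent. It gives $u$ the count $E_v=V_v(u)$, which completes the induction.

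Finally, choose an item $u$ that is absent from $I$ and from every $S_v$. Give each child $v$ of $R$ a consistent input in which $u$ has count $E_v$. The root receives the same messages as on $I$, and the total weight is still $N$. The count of $u$ has changed from $0$ to $E(S)$.

**Part (b).** On $I$, each item of $S_v$ appears at some position in the stream of $v$ or in a list received by $v$. Build one such position per item into the protocol. On any input, $v$ forwards the names at these positions, skipping positions that do not exist. This rule is name-oblivious, has load at most $\max_v|S_v|$, and produces the selection $S$ on $I$.

As side data, $v$ sends $E_v$ and, for each forwarded name $u$, the values $V_v(u)$ and $\ell_v(u)$, all computed for the selection actually produced. Here $\ell_v=f_v+\sum_w\ell_w$ on forwarded names, and $\ell_v=0$ elsewhere. Using $E_v\ge\sum_wE_w$, induction gives
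$$\ell_v\le c_v\le V_v\le\ell_v+E_v$$
on every input. The messages that $R$ receives on $I$ therefore confine each count to an interval of length at most $E(S)$. ∎

## B Proof of Theorem 2

Let $r=k+1-h$ and $i=\lfloor\log_2\frac{k+1}{r}\rfloor$. Put $s_j=2^jr$ for $0\le j\le i$, and write $s=s_i$. Let $\theta=(k+1-s)/s\in[0,1)$. Then
$$\rho:=\rho(k,h)=1+\theta+i .$$
We define a random input, exhibit a tuned protocol with error close to $1$, and show that every fixed one-way protocol is likely to have error at least $\rho$.

**Step 1: The input.** The tree contains a path $R,v_0,v_1,\dots,v_i$. Each $v_j$ has $k+1$ children called *side leaves*. Node $v_i$ also has $s$ children called *pool leaves*.

All pool leaves hold the same fixed stream. It has $k+1$ filler items of weight $1/s$ and a pool of $M$ further items of weight $\eta$, where $M>2s$ and $0<\eta\le1/s$.

Choose disjoint subsets $A_0,\dots,A_i$ of the pool uniformly at random, with $|A_j|=s_j$. Fix a list of $h$ new items, and let $B_j$ consist of its first $k+1-s_j$ entries. Thus $B_{j+1}\subseteq B_j$ and $|A_j\cup B_j|=k+1$.

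The side leaves of $v_j$ hold one item of $A_j\cup B_j$ each, assigned in a fixed order. Items of $B_j$ have weight $\rho$. Items of $A_j$ have weight $\omega_j$, where $\omega_i=\theta$ and $\omega_j=1$ for $j<i$. A leaf whose item would have weight $0$ is left empty.

Write $A_{<j}=A_0\cup\dots\cup A_{j-1}$. Since $|A_{<j}|=s_j-r$, we have
$$|A_{<j}|+|B_j|=h. \tag{5}$$

**Step 2: The tuned protocol.** For given sets $A_j$, use the following selection.

- Each side leaf selects its item, if it has one.
- Each pool leaf selects $A_{<i}$ and $\theta s=k+1-s$ items of $A_i$. Using the $s$ cyclic intervals of that length, we arrange that each item of $A_i$ is selected by exactly $\theta s$ pool leaves.
- Node $v_j$ selects $A_{<j}\cup B_j$.

By (5), all these sets have size at most $h$. They satisfy the hypothesis of Lemma 2(b).

Side leaves have $E=0$ and pool leaves have $E=1/s$. At $v_i$:

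- items of $A_{<i}$ have $H=s\eta$;
- items of $A_i$ have $H=\theta+(s-\theta s)/s+\theta s\eta\le1+s\eta$;
- all other items outside $B_i$ have $H=1$.

Hence $E_{v_i}\le1+s\eta$.

Now let $j<i$. Inductively, the items of $A_{<j+1}$ have $V_{v_{j+1}}=s\eta$. At $v_j$, items of $A_{<j}$ therefore have $H=s\eta$, and items of $A_j$ have $H=1+s\eta$. Every other item outside $B_j$ is unselected at $v_{j+1}$ and has $H=E_{v_{j+1}}$. Hence $E_{v_j}\le1+s\eta$.

By Lemma 2(b), a one-way protocol witnesses $\mathrm{OPT}_h(I)\le1+s\eta$ for every choice of the sets $A_j$.

**Step 3: A fixed protocol.** Fix a one-way name-oblivious protocol of load at most $k$, and let $S$ be its selection on the random input. Call the children of $v_j$ other than side leaves its *main children*. These are the pool leaves if $j=i$, and the single node $v_{j+1}$ otherwise.

The messages of the main children of $v_j$ contain at most $sk$ names, and they are determined by $A_{j+1},\dots,A_i$. Given those sets, $A_j$ is a uniformly random $s_j$-subset of at least $M-2s$ remaining pool items. Since $\sum_js_j<2s$, with probability at least
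$$1-\frac{2s^2k}{M-2s}$$
it holds for every $j$ that no main child of $v_j$ names an item of $A_j$. Assume that this event occurs.

Let $e_j$ be the sum of $E_w$ over the main children $w$ of $v_j$. Each pool leaf leaves some filler item unnamed, so $e_i\ge1$. At $v_j$, each item of $A_j$ has $H\ge e_j+\omega_j$, and each item of $B_j$ has $H\ge\rho$. One of these $k+1$ items is not named by $v_j$, so
$$E_{v_j}\ge\min\{\rho,\ e_j+\omega_j\}.$$
Since $e_{j-1}=E_{v_j}$, it follows that $E_{v_0}\ge1+\theta+i=\rho$. By Lemma 2(a), the error is at least $\rho$.

Every fixed protocol thus has expected error at least $\rho\big(1-\frac{2s^2k}{M-2s}\big)$ over the random input. By averaging, every distribution over protocols has at least this expected error on some fixed input. For large $M$ and small $\eta$, this quantity exceeds $\rho'(1+s\eta)\ge\rho'\cdot\mathrm{OPT}_h(I)$. ∎
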